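# A Short Proof of the Suboptimality Bound for Energy-Guided Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-guided diffusion sampling (EDIS) fine-tunes an offline-trained policy on generated transitions. Its main guarantee, Theorem 4.4 of Liu et al. (2024), bounds suboptimality by the errors of the offline Q function, the generated states and the generated dynamics. We give a short, self-contained proof. For discount factors $\gamma\ge 1/3$, one inequality yields a stronger bound. For smaller $\gamma$, the answer depends on a policy ratio that the original statement and proof orient in opposite ways. With the ratio as defined, the theorem holds for every $\gamma$. With the ratio that the original proof uses, it is false for $0<\gamma<1/3$, and one telescoping sum proves it once the state error is measured in Hellinger distance.

## 1 Introduction

Offline-to-online reinforcement learning (RL) learns a value function from a fixed dataset and improves it with a small amount of interaction. EDIS (Liu et al., 2024) supplements that interaction with transitions from a diffusion model, guided toward the distribution of the current policy. Its central theoretical claim is that the policy $\pi$ obtained after one online iteration satisfies

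$$
J(\pi^*)-J(\pi)\le \frac{2\gamma}{1-\gamma}\epsilon_Q+\big(\sqrt{C}+1\big)\left(\frac{R_{\max}}{(1-\gamma)^2}\,\epsilon_d+\frac{\gamma L}{(1-\gamma)^2}\,\epsilon_m\right). \tag{1}
$$

Here $\epsilon_Q$, $\epsilon_d$ and $\epsilon_m$ are the three errors, $C$ is a policy ratio, and $L$ is a Lipschitz constant.

The original argument applies the performance difference identity, splits a Q-function error into four terms, and controls them with five lemmas. One lemma is a contraction property that requires a stationary distribution, which a discounted occupancy need not be. Another (Lem. A.8) asserts a bound linear in $\epsilon_d$, while its proof gives $\sqrt{\epsilon_d}$. This raises a question:

*How much of this argument does Eq. (1) need?*

Very little is needed. The hypothesis controls the distance from the offline estimate to both $Q^*$ and $Q^\pi$. Using the two distances together gives $J(\pi^*)-J(\pi)\le\epsilon_Q$, which proves Eq. (1) for all $\gamma\ge1/3$. To bring in the generator, we follow $\pi^*$ for a single step and telescope the Bellman residual afterwards. This gives a bound for every $\gamma$, with a smaller horizon dependence than Eq. (1) in two of its three terms. A four-state example shows that the one case left over is false. We use no result of Liu et al. (2024).

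## 2 Preliminaries

### 2.1 Markov Decision Process and Notation

Consider an MDP with metric state space $\mathcal S$, actions $\mathcal A$, transition kernel $P$, rewards $r\in[0,R_{\max}]$, discount $\gamma\in[0,1)$ and initial law $\rho_0$. Put $V_{\max}=R_{\max}/(1-\gamma)$. A policy $\sigma$ has value functions $V^\sigma,Q^\sigma$ and return $J(\sigma)=\mathbb E_{\rho_0}V^\sigma$. The policy $\pi^*$ is optimal at every state and has value functions $V^*,Q^*$. Write

$$
f(s,\sigma)=\mathbb E_{a\sim\sigma(\cdot|s)}f(s,a),\qquad 
\mathcal T^\sigma f(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}f(s',\sigma).
$$

We call $\sigma$ *greedy* for $f$ if $f(s,\sigma)\ge f(s,a)$ for all $s,a$.

The normalized occupancy is $d^\sigma(s)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s;\sigma)$, and $d^\sigma(s,a)=d^\sigma(s)\sigma(a|s)$. For a distribution $\mu$, let $\|f\|_\mu=(\mathbb E_\mu f^2)^{1/2}$. We write sums throughout; on continuous spaces they become integrals of densities.

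### 2.2 One Online Iteration with Generated Data

Let $Q_0$ be the offline estimate. The generator draws $s\sim\tilde d^\pi$, $a\sim\pi(\cdot|s)$ and $\tilde s'\sim\widetilde P(\cdot|s,a)$, and we write $\tilde d^\pi(s,a)=\tilde d^\pi(s)\pi(a|s)$. As in the original analysis, actions and rewards are generated exactly and there is no sampling error. The iteration therefore computes

$$
\widetilde Q=\lim_{j\to\infty}(\widetilde{\mathcal T}^\pi)^jQ_0,
$$

the fixed point of the operator $\widetilde{\mathcal T}^\pi$ obtained from $\mathcal T^\pi$ by replacing $P$ with $\widetilde P$. Its values lie in $[0,V_{\max}]$.

The original theorem leaves some of its terms to be fixed by its proof. We state them explicitly.

**Assumptions.**

- **(H1)** $\|Q^*-Q_0\|_\infty+\|Q^\pi-Q_0\|_\infty\le\epsilon_Q$.
- **(H2)** $\pi$ is greedy for $Q_0$ and for $\widetilde Q$.
- **(H3)** $s\mapsto\widetilde Q(s,\pi)$ is $L$-Lipschitz.

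(H1) is the stated hypothesis. (H2) is what the original proof requires of the output policy: its Appx. A.2, reused for Theorem 4.4, sets $\pi=\arg\max Q_0$ and also uses $\widetilde Q(s,\pi)\ge\widetilde Q(s,\pi^*)$. (H3) is the Lipschitz assumption on the function class, as its Lem. A.7 applies it to the iterates; the property passes to their limit. We do not need its realizability and closure assumptions.

**Errors.** Let $W(s,a)$ be the 1-Wasserstein distance between $P(\cdot|s,a)$ and $\widetilde P(\cdot|s,a)$, and put $\epsilon_m=\|W\|_{\tilde d^\pi}$. The original proof uses the root mean square distance between $s'$ and $\tilde s'$. That quantity is at least $\epsilon_m$ under every coupling, so our bounds hold for it too.

The state error is $\epsilon_d=\|d^\pi-\tilde d^\pi\|$, in a norm that the original leaves unspecified. We also use the Hellinger distance

$$
\epsilon_H=\Big(\sum_s\big(\sqrt{d^\pi(s)}-\sqrt{\tilde d^\pi(s)}\big)^2\Big)^{1/2}\le\|d^\pi-\tilde d^\pi\|_1^{1/2}.
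$$

The inequality follows from $(\sqrt u-\sqrt v)^2\le|u-v|$.

**Policy ratio.** Let $C_{\sigma,\tau}$ be the least constant with $\sigma(a|s)\le C_{\sigma,\tau}\,\tau(a|s)$ for all $s,a$. The original statement, read with the definition in its Lem. A.2, has $C=C_{\pi,\pi^*}$. The change of measure in its proof needs $C=C_{\pi^*,\pi}$. We treat both. As usual, $C$ is taken to be finite, since otherwise Eq. (1) gives no bound.

## 3 Theoretical Analysis

We first bound the suboptimality using the offline error alone. All proofs are in Appx. A.

**Theorem 3.1.** *If (H1) holds and $\pi$ is greedy for $Q_0$, then*

$$
J(\pi^*)-J(\pi)\le\epsilon_Q\qquad\text{and}\qquad\|Q^*-Q^\pi\|_\infty\le\gamma\epsilon_Q .
$$

No horizon factor appears, because (H1) already accounts for the long-run behavior of $\pi$.

The next theorem brings in the generated data. It allows the output policy $\pi^+$ to differ from the evaluated policy $\pi$. The setting of (H2) is the case $\pi^+=\pi$, $C_+=1$.

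**Theorem 3.2.** *Let $\pi$ be any policy for which (H3) holds, and let $\pi^+$ be greedy for $\widetilde Q$. Suppose that $\pi^*(a|s)\le C\pi(a|s)$ and $d^{\pi^+}(s,a)\le C_+d^\pi(s,a)$ for all $s,a$. Then*

$$
J(\pi^*)-J(\pi^+)\le\|Q^*-Q^\pi\|_\infty+\frac{\sqrt C+\sqrt{C_+}}{1-\gamma}\big(V_{\max}\epsilon_H+\gamma L\epsilon_m\big).
$$

These two results give the EDIS bound.

**Theorem 3.3.** *Under (H1)–(H3), Eq. (1) holds in each of the following cases.*

- **(a)** *$\gamma\ge1/3$, with either ratio as $C$ and any norm in $\epsilon_d$.*
- **(b)** *$\gamma\in[0,1)$, with $C=C_{\pi,\pi^*}$ and any norm in $\epsilon_d$.*
- **(c)** *$\gamma\in[0,1)$, with $C=C_{\pi^*,\pi}$ and $\epsilon_d$ replaced by $\epsilon_H$. In this case, more strongly,*

$$
J(\pi^*)-J(\pi)\le\gamma\epsilon_Q+\big(\sqrt C+1\big)\left(\frac{R_{\max}}{(1-\gamma)^2}\,\epsilon_H+\frac{\gamma L}{1-\gamma}\,\epsilon_m\right). \tag{2}
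$$

Case (b) is Theorem 4.4 of Liu et al. (2024) as printed. It holds for a degenerate reason: finiteness of $C_{\pi,\pi^*}$ forces $\pi$ to be optimal. Cases (a) and (c) cover the ratio that their proof uses. Since $\epsilon_H\le\|d^\pi-\tilde d^\pi\|_1^{1/2}$, case (c) also gives the square-root dependence that the proof of their Lem. A.8 supports.

The other suboptimality bounds of that paper (Thms. 4.1, 4.3 and 4.5) have the same first term as Eq. (1). For $\gamma\ge1/3$, Thm. 3.1 therefore proves them as well.

## 4 Counterexamples

The remaining case of Eq. (1) is false. So is the variant in which the output policy differs from $\pi$ and $C_+$ is omitted.

**Proposition 4.1.** *Both of the following occur in a four-state MDP, with a finite Lipschitz function class that contains $Q^*$ and is closed under Bellman updates.*

- **(i)** *For every $0<\gamma<1/3$ and every norm, there is an instance satisfying (H1)–(H3) in which Eq. (1) fails with $C=C_{\pi^*,\pi}$. The same is true if $\epsilon_d$ is replaced by $\epsilon_d^\alpha$ for any $\alpha>1/2$.*
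- **(ii)** *For every $0<\gamma<1$, there is an instance with $\pi$ greedy for $Q_0$, both ratios equal to $1$, and $\epsilon_Q=\epsilon_d=\epsilon_m=0$, in which every policy greedy for $\widetilde Q$ is strictly suboptimal.*

Part (i) shows that the threshold $1/3$ in Thm. 3.3(a) and the square root implied by Thm. 3.3(c) are sharp. At $\gamma=0$ there is nothing to prove, since $\widetilde Q=r=Q^*$ and $\pi$ is optimal. Part (ii) shows that Thm. 3.2 needs a coverage condition on $\pi^+$.

## 5 Related Work

**Error Bounds for Greedy Policies.** The comparison behind Thm. 3.1 is classical (Singh & Yee, 1994). Splitting the loss at the learned Q function also underlies the regret decomposition of Cal-QL (Nakamoto et al., 2023).

The closest antecedent of Thm. 3.2 is the telescoping argument of Xie & Jiang (2020, Lem. 1 and Thm. 2), which refines the sup-norm bound of Williams & Baird (1993). Their bound involves the full occupancy of the comparator. We follow the comparator for one step and charge the rest to $\|Q^*-Q^\pi\|_\infty$, so only an action ratio for $\pi^*$ appears. Bounding model error by a Lipschitz constant times a Wasserstein distance is standard (Asadi et al., 2018), as is changing measure in Hellinger distance (Foster et al., 2021, Lem. A.11). Our contribution is the application of these tools to Eq. (1), together with the counterexamples.

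**Diffusion Models in Offline-to-Online RL.** Huang et al. (2025) and Bui et al. (2026) propose further diffusion-based methods and compare them with EDIS experimentally. We know of no later proof or correction of Eq. (1).

## 6 Conclusion

For $\gamma\ge1/3$, the EDIS bound follows from one use of greediness and does not depend on the quality of the generator. A bound that does reflect the generator, and holds for every discount factor, needs only a telescoping sum, Jensen's inequality and the triangle inequality. These findings concern the theoretical guarantee and do not bear on the reported experiments.

## References

Asadi, K., Misra, D., and Littman, M. L. Lipschitz continuity in model-based reinforcement learning. ICML, 2018. arXiv:1804.07193.

Bui, H. M., Jazbec, M., Nalisnick, E., and Liu, A. Efficient and uncertainty-aware diffusion framework for offline-to-online reinforcement learning. ICML, 2026. arXiv:2605.30776.

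Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

Huang, X., et al. Offline-to-online reinforcement learning with classifier-free diffusion generation. arXiv:2508.06806, 2025.

Liu, X.-H., Liu, T.-S., Jiang, S., Chen, R., Zhang, Z., Chen, X., and Yu, Y. Energy-guided diffusion sampling for offline-to-online reinforcement learning. ICML, 2024. arXiv:2407.12448.

Nakamoto, M., Zhai, Y., Singh, A., Mark, M. S., Ma, Y., Finn, C., Kumar, A., and Levine, S. Cal-QL: Calibrated offline RL pre-training for efficient online fine-tuning. NeurIPS, 2023.

Singh, S. P. and Yee, R. C. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16(3):227–233, 1994.

Williams, R. J. and Baird, L. C. Tight performance bounds on greedy policies based on imperfect value functions. Technical report, Northeastern University, 1993.

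Xie, T. and Jiang, N. Q* approximation schemes for batch reinforcement learning: A theoretical comparison. UAI, 2020. arXiv:2003.03924.

## A Proofs

### A.1 Proof of Thm. 3.1

Greediness gives $Q_0(s,\pi^*)\le Q_0(s,\pi)$. Hence, at every state,

$$
V^*(s)-V^\pi(s)\le(Q^*-Q_0)(s,\pi^*)+(Q_0-Q^\pi)(s,\pi)\le\epsilon_Q .
$$

Averaging over $\rho_0$ proves the first claim. The second follows from

$$
0\le(Q^*-Q^\pi)(s,a)=\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}\big[V^*(s')-V^\pi(s')\big]\le\gamma\epsilon_Q. \qquad\square
$$

### A.2 Proof of Thm. 3.2

Let $b=\mathcal T^\pi\widetilde Q-\widetilde Q$ be the Bellman residual in the true MDP.

**Telescoping.** Start from $\rho_0$, draw the first action from a policy $\tau$, and draw all later actions from a policy $\sigma$. Let $d^{\tau,\sigma}$ be the normalized state-action occupancy of this process. Then

$$
\frac{\mathbb E_{d^{\tau,\sigma}}[\mathcal T^\sigma\widetilde Q-\widetilde Q]}{1-\gamma}
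=\mathbb E\sum_{t\ge0}\gamma^t\big(r_t+\gamma\widetilde Q(s_{t+1},a_{t+1})-\widetilde Q(s_t,a_t)\big)
=\mathbb E_{\rho_0}\big[(Q^\sigma-\widetilde Q)(s,\tau)\big].
$$

Take $(\tau,\sigma)=(\pi^*,\pi)$ and write $\nu=d^{\pi^*,\pi}$. Since $J(\pi^*)=\mathbb E_{\rho_0}Q^*(s,\pi^*)$,

$$
J(\pi^*)\le\|Q^*-Q^\pi\|_\infty+\mathbb E_{\rho_0}\widetilde Q(s,\pi^*)+\frac{\mathbb E_\nu b}{1-\gamma}. \tag{3}
$$

Next take $\tau=\sigma=\pi^+$. Greediness gives $\widetilde Q(s,\pi^+)\ge\widetilde Q(s,\pi^*)$ and $\mathcal T^{\pi^+}\widetilde Q\ge\mathcal T^\pi\widetilde Q$, so

$$
J(\pi^+)\ge\mathbb E_{\rho_0}\widetilde Q(s,\pi^*)+\frac{\mathbb E_{d^{\pi^+}}b}{1-\gamma}. \tag{4}
$$

The trajectory laws defining $\nu$ and $d^\pi$ differ only in the factor for the first action, so $\nu\le Cd^\pi$. Jensen's inequality gives $|\mathbb E_\nu b|\le\|b\|_\nu\le\sqrt C\|b\|_{d^\pi}$. Likewise $|\mathbb E_{d^{\pi^+}}b|\le\sqrt{C_+}\|b\|_{d^\pi}$. Subtracting Eq. (4) from Eq. (3),

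$$
J(\pi^*)-J(\pi^+)\le\|Q^*-Q^\pi\|_\infty+\frac{\sqrt C+\sqrt{C_+}}{1-\gamma}\,\|b\|_{d^\pi}. \tag{5}
$$

**The residual.** Both $\widetilde Q$ and $\mathcal T^\pi\widetilde Q$ take values in $[0,V_{\max}]$, so $|b|\le V_{\max}$. Since $\widetilde Q=\widetilde{\mathcal T}^\pi\widetilde Q$, (H3) also gives

$$
|b(s,a)|=\gamma\,\big|\mathbb E\,\widetilde Q(s',\pi)-\mathbb E\,\widetilde Q(\tilde s',\pi)\big|\le\gamma L\,W(s,a),
$$

where $s'\sim P(\cdot|s,a)$ and $\tilde s'\sim\widetilde P(\cdot|s,a)$. By the triangle inequality in $\ell_2(\mathcal S\times\mathcal A)$,

$$
\|b\|_{d^\pi}=\big\|b\sqrt{d^\pi}\big\|_2\le\big\|b\sqrt{\tilde d^\pi}\big\|_2+\big\|b\big(\sqrt{d^\pi}-\sqrt{\tilde d^\pi}\big)\big\|_2\le\gamma L\epsilon_m+V_{\max}\epsilon_H .
$$

In the last step, the common factor $\pi(a|s)$ sums to one over $a$. Substituting into Eq. (5) finishes the proof. $\square$

### A.3 Proof of Thm. 3.3

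**(a)** If $\gamma\ge1/3$, then $\epsilon_Q\le\frac{2\gamma}{1-\gamma}\epsilon_Q$. Apply Thm. 3.1.

**(b)** If $\pi\le C\pi^*$, then $\pi$ uses only actions that maximize $Q^*(s,\cdot)$. Thus $\pi$ is optimal and the left side of Eq. (1) is zero.

**(c)** Apply Thm. 3.2 with $\pi^+=\pi$ and $C_+=1$, and bound its first term by Thm. 3.1. This gives Eq. (2), and each term of Eq. (2) is at most the corresponding term of Eq. (1). $\square$

### A.4 Proof of Prop. 4.1

Take states $x,y,g,z$ with the discrete metric, actions $a^*,a$, and initial state $x$. At $x$, action $a^*$ leads to $y$ and action $a$ leads to $z$. The other transitions are $y\to g\to z\to z$ under either action. The reward is $1$ at $g$ and $0$ elsewhere. Let $\pi^*$ always choose $a^*$.

Represent a function that ignores the action away from $x$ by the vector $(f(x,a^*),f(x,a),f(y),f(g),f(z))$. No transition enters $x$, so every policy $\sigma$ has

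$$
Q^\sigma=Q^*=(\gamma^2,0,\gamma,1,0).
$$

Let the function class consist of the vectors $(u,v,w,1,0)$ with $u,v\in\{0,\gamma^2/2,\gamma^2,\gamma\}$ and $w\in\{0,\gamma\}$. It is finite, is $1$-Lipschitz, and contains $Q^*$. It is closed under Bellman updates because $\mathcal T^\sigma(u,v,w,1,0)=(\gamma w,0,\gamma,1,0)$.

**(i)** Let $\pi$ choose $a^*$ at $x$ with probability $p\in(0,1)$ and agree with $\pi^*$ elsewhere. Then

$$
C_{\pi^*,\pi}=1/p,\qquad J(\pi^*)-J(\pi)=(1-p)\gamma^2 .
$$

Take $Q_0=(\gamma^2/2,\gamma^2/2,\gamma,1,0)$, so (H1) holds with $\epsilon_Q=\gamma^2$. Let $\widetilde P$ agree with $P$ except that $y$ leads to $z$. Then $\widetilde Q=(0,0,0,1,0)$, so (H2) holds, and (H3) holds with $L=1$.

Obtain $\tilde d^\pi$ from $d^\pi$ by moving the mass $d^\pi(y)=(1-\gamma)\gamma p$ to $z$. Then $\epsilon_m=0$, and $\epsilon_d=O(p)$ in any norm. For $\alpha>1/2$, including $\alpha=1$, we have $(\sqrt C+1)\epsilon_d^\alpha\to0$ as $p\to0$.

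The left side of Eq. (1) therefore tends to $\gamma^2$, while the right side tends to $\frac{2\gamma}{1-\gamma}\gamma^2$. The latter is strictly smaller when $0<\gamma<1/3$, so Eq. (1) fails for small $p$.

**(ii)** Take $\pi=\pi^*$, $Q_0=Q^*$ and $\tilde d^\pi=d^\pi$. Let $\widetilde P$ agree with $P$ except that $(x,a)$ leads to $g$. This pair is never generated, so all three errors vanish. However, $\widetilde Q=(\gamma^2,\gamma,\gamma,1,0)$. Every policy greedy for $\widetilde Q$ chooses $a$ at $x$ and loses $\gamma^2>0$. $\square$
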